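# The Stability of Null Models: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Measurements of algorithmic monoculture rest on a fitted null model. Jo, Garg, and Raghavan show that this fit is stable when items and models are heterogeneous: changing the predictions by $\varepsilon$ moves the latent factors by $O(\varepsilon/\sqrt h)$ up to reparametrization, where $h$ measures heterogeneity. Their proof depends on the constant rank theorem.

We give a short, self-contained proof that instead minimizes a tilted squared error over a compact set. It uses no manifolds and no inverse, implicit, or constant rank theorem. It proves the full statement, needs only a continuously differentiable link, and gives the optimal range of constants.

## 1 Introduction

Claims that AI models agree too often are usually made against a null model, whose item and model factors are estimated from data. Jo, Garg, and Raghavan [1] study how such claims depend on the choice of null and on the population used to fit it. Their main technical result, Theorem 5 of [1], says that a more heterogeneous population determines the factors more tightly. This is the theorem we reprove. (Their other two theorems already have one-step proofs, by a mixture of point masses and by a total variation bound.)

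Why does the theorem need an argument? Its identification hypothesis bounds the Jacobian from below, but only in directions orthogonal to the kernel. Its conclusion concerns the distance to a curved set, namely all representations that give the fitted probabilities. A proof therefore has to answer two questions:

1. Given a representation near the fit, which exact representation should we compare it with?
2. Why does the Jacobian bound apply to their difference?

**Proofs by nearest point.** The proof in [1] takes the nearest exact representation, so the work falls on the second question. The constant rank theorem shows that the exact representations form a manifold tangent to the Jacobian's kernel. The difference is then normal to this manifold. Continuity of singular values carries the Jacobian bound to the nearest point, and a second-order Taylor estimate finishes the argument.

The closest other proofs we know share this structure. Chen, Yan, and Zheng [2, Theorem 3.2] prove an analogous bound for tensor completion by the constant rank theorem and a nearest point. Rebjock and Boumal [3, §1.2 and Proposition 2.3] pass from constant rank to a manifold of minimizers, and from there to quadratic growth.

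**Our contributions.** We require the difference to lie in the fixed subspace on which the Jacobian bound is assumed. The second question then disappears, and the first is settled by the first-order conditions of a least squares problem. Section 2 states the theorem and explains the idea, and Section 3 compares the proofs. Appendix A credits the classical devices we use. Appendix B contains the complete proof, along with a shorter verification of the hypothesis for item response theory (IRT) models.

## 2 Stability of the Null Fit

### 2.1 Preliminaries

**Setup.** We use the setting of [1, §4]. There are finitely many items $i\in I$ and models $j\in J$, with factors $U_i,V_j\in\mathbb R^r$ and a link $f:\mathbb R^r\times\mathbb R^r\to(0,1)$. A representation $\Theta=(U,V)$ makes the predictions
$$p(\Theta):=\bigl(f(U_i,V_j)\bigr)_{i\in I,\,j\in J}.$$
Representations and predictions carry the Euclidean (Frobenius) norm $\|\cdot\|$. We write $\|\cdot\|_{\rm op}$ for the operator norm.

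Fix a fitted representation $\Theta^\star=(U^\star,V^\star)$ and let $p^\star:=p(\Theta^\star)$. Its *heterogeneity* is
$$h:=\min\Bigl\{\lambda_{\min}\Bigl(\sum_i U_i^\star U_i^{\star\top}\Bigr),\ \lambda_{\min}\Bigl(\sum_j V_j^\star V_j^{\star\top}\Bigr)\Bigr\}.$$
In [1], $\Theta^\star$ is chosen to maximize $h$ among equivalent representations. Our argument works for that choice and for any other.

**Definition 1 (Equivalence sets).** For a neighborhood $\mathcal N$ of $\Theta^\star$ and $\varepsilon>0$, let
$$\mathcal E_\varepsilon:=\{\Theta\in\mathcal N:\|p(\Theta)-p^\star\|\le\varepsilon\},\qquad \mathcal E_0:=\{\Theta:p(\Theta)=p^\star\}.$$
We call the elements of $\mathcal E_0$ *exact* representations.

The hypothesis is Assumption 1 of [1].

**Assumption 1 (Local identifiability).** The rank of the Jacobian $\mathrm Dp$ is the same at all points near $\Theta^\star$. For some $c>0$,
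$$\|\mathrm Dp(\Theta^\star)w\|^2\ge c\,h\,\|w\|^2\qquad\text{for all }w\in W:=\bigl(\ker \mathrm Dp(\Theta^\star)\bigr)^\perp .$$

### 2.2 Heterogeneity controls the distance to an exact fit

**Theorem 1.** *Let $f$ be continuously differentiable, let $h>0$, and suppose that Assumption 1 holds. For every $C>1/\sqrt c$, there is a neighborhood $\mathcal N$ of $\Theta^\star$ such that*
$$\operatorname{dist}(\Theta,\mathcal E_0)\le\frac{C}{\sqrt h}\,\|p(\Theta)-p^\star\|\qquad\text{for all }\Theta\in\mathcal N.$$
*Consequently, for this or any smaller neighborhood and for every $\varepsilon>0$,*
$$\sup_{\Theta\in\mathcal E_\varepsilon}\operatorname{dist}(\Theta,\mathcal E_0)\le\frac{C}{\sqrt h}\,\varepsilon .$$

This contains Theorem 5 of [1], which assumes two continuous derivatives and is proved there with $C=\sqrt{8/c}$. The range of $C$ cannot be enlarged in general (Remark 1). For IRT links, Assumption 1 follows from $h>0$ (Lemma 2).

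Intuitively, we repair $\Theta$ by refitting it to $p^\star$ by least squares, moving only along $W$. Because the rank is constant, these directions already produce every possible first-order change in the predictions. So once the squared error is stationary along $W$, it is stationary in *every* direction.

Now slide $\Theta$ away from $\Theta^\star$ along a segment. The error left after refitting starts at zero and has no first-order way to grow, so it should stay at zero. The proof makes this rigorous without differentiating the refit. We subtract a small reward for progress along the segment and inspect a single minimizer.

## 3 What makes the proof simpler?

The table lists what each proof uses.

| Task | Proof in [1] | Proof here |
|---|---|---|
| Understand $\mathcal E_0$ | Constant rank theorem, which rests on the inverse function theorem | A minimum on a compact set and a dimension count |
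| Control the direction to $\mathcal E_0$ | Normal space at a nearest point | The direction lies in $W$ by construction |
| Apply the Jacobian bound | Continuity of the smallest nonzero singular value | Triangle inequality |
| Handle nonlinearity | Second-order Taylor bound | Mean value inequality |

Written out in full, our proof is about as long as the part of the earlier proof that remains after the constant rank theorem is granted. It also does not rebuild that theorem. No chart or inverse map is constructed, and we never need the refit to be unique, continuous, or differentiable.

### 3.1 Conclusion

The heterogeneity bound follows from the first-order conditions for least squares. Constant rank enters once, to show that the Jacobian maps $W$ onto its whole range.

**Limitations & Future Work.** Our contribution is the proof. The weaker smoothness and better constant are by-products, and similar refinements are available by the manifold route [2, 3]. As in [1], the result is local, and the neighborhood depends on the link and the fit. It would be useful to know how large this neighborhood is on real benchmarks.

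## References

[1] N. Jo, N. Garg, and M. Raghavan. The subjectivity of monoculture. arXiv:2602.24086, 2026.

[2] Y. Chen, X. Yan, and B. Zheng. A structured Levenberg–Marquardt method for binary tensor completion. arXiv:2611.27382, 2026.

[3] Q. Rebjock and N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096, 2023.

[4] L. Minchenko and S. Stakhovski. On relaxed constant rank regularity condition in mathematical programming. *Optimization*, 60:429–440, 2011.

[5] R. Andreani, G. Haeser, M. L. Schuverdt, and P. J. S. Silva. A relaxed constant positive linear dependence constraint qualification and applications. *Mathematical Programming*, 135:255–273, 2012.

[6] M. Spivak. *Calculus on Manifolds*. Benjamin, 1965.

[7] W. Rudin. *Principles of Mathematical Analysis*, 3rd edition. McGraw-Hill, 1976.

[8] E. J. McShane. The Lagrange multiplier rule. *American Mathematical Monthly*, 80:922–925, 1973.

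[9] J. Brinkhuis and V. Protassov. A new proof of the Lagrange multiplier rule. Econometric Institute Report EI2015-39, 2015.

[10] O. Koch and C. Lubich. Dynamical low-rank approximation. *SIAM Journal on Matrix Analysis and Applications*, 29:434–454, 2007.

## A Other Related Work

**Error bounds.** In optimization, the first inequality of Theorem 1 is called a local error bound. Such bounds were known under constant rank conditions well before [1], including for systems with inequality constraints [4, 5].

**Existence by minimization.** The ingredients of our proof are classical. Minimizing a squared residual and excluding the boundary is the surjectivity step in a standard proof of the inverse function theorem [6, Theorem 2-11]. There the Jacobian is onto, so the residual vanishes at any stationary point. Here it need not be onto, which is why we add a segment and a linear tilt. Such tilts are familiar from proofs of the mean value theorem and the weak maximum principle.

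Working on a fixed complement of the kernel is standard in Lyapunov–Schmidt reduction and in the proof of the rank theorem [7, Theorem 9.32]. Minimization has also been used to avoid the implicit function theorem in proofs of the Lagrange multiplier rule [8, 9]. We are not aware of an earlier proof of the constant rank error bound that combines these devices as we do.

**Low-rank factorizations.** The proof of Lemma 2 normalizes a factor's perturbation to be orthogonal to that factor. This is a standard gauge choice in low-rank approximation; see, for example, [10].

## B Additional Results and Proofs

### B.1 Additional Results

Neither result in this subsection is used to prove Theorem 1. The first is Lemma 8 of [1], with one derivative fewer.

**Lemma 2 (IRT links).** *Let $f(u,v)=g(u^\top v)$, where $g$ is continuously differentiable and $g'>0$. If $h>0$, then Assumption 1 holds with $c=\min_{i,j}g'(U_i^{\star\top}V_j^\star)^2$. This remains true if a set $S$ of coordinates of every $V_j$ is held fixed, as when modeling item intercepts.*

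**Remark 1 (The range of constants is optimal).** Take one item, one model, $r=1$, $f(u,v)=1/(1+e^{1-u})$, and $\Theta^\star=(1,1)$. Then $h=1$, $\mathcal E_0=\{u=1\}$, and Assumption 1 holds with $c=1/16$. For $u\ne1$,
$$\bigl|f(u,v)-\tfrac12\bigr|=\tfrac12\tanh\tfrac{|u-1|}{2}<\tfrac14|u-1|.$$
For all small $\varepsilon>0$, a given neighborhood of $\Theta^\star$ contains a point with prediction error exactly $\varepsilon$. Its distance to $\mathcal E_0$ exceeds $4\varepsilon$, so the theorem fails at $C=1/\sqrt c=4$.

### B.2 Proofs

**Proof of Theorem 1.** Put
$$F(x):=p(\Theta^\star+x)-p^\star,\qquad A:=\mathrm DF(0),\qquad s:=\sqrt{ch},\qquad a:=\sqrt h/C.$$
Then $F(0)=0$, $0<a<s$, and $\|Aw\|\ge s\|w\|$ for all $w\in W$.

**Step 0: Two local facts.** Choose $\rho>0$ so that $\operatorname{rank}\mathrm DF(z)=\dim W$ and $\|\mathrm DF(z)-A\|_{\rm op}\le s-a$ on the ball $\|z\|\le2\rho$. If $w\in W$ and both $z$ and $z+w$ lie in this ball, the mean value inequality for $F-A$ gives
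$$\|F(z+w)-F(z)\|\ \ge\ \|Aw\|-(s-a)\|w\|\ \ge\ a\|w\|. \tag{1}$$
Likewise, $\|\mathrm DF(z)w\|\ge a\|w\|$ for all $w\in W$. So $\mathrm DF(z)$ is injective on $W$, and counting dimensions gives
$$\mathrm DF(z)\,W=\operatorname{range}\mathrm DF(z). \tag{2}$$
Let $B$ be an open ball centered at $0$, of radius at most $\rho$, on which $\|F\|<a\rho/2$. Set $\mathcal N:=\Theta^\star+B$.

**Step 1: Refitting along $W$ is exact.** Fix $x\in B$, and let
$$K:=\{w\in W:\|w\|\le\rho\},\qquad \mu:=\min_{w\in K}\|F(x+w)\|^2 .$$
We claim that $\mu=0$. Suppose that $\mu>0$, and let $(t,w)$ minimize
$$G(t,w):=\|F(tx+w)\|^2-\tfrac{\mu}{2}\,t$$
over the compact set $[0,1]\times K$. Write $z:=tx+w$, so that $\|z\|\le2\rho$. The minimizer has two properties.

- We have $t<1$, because $G(1,\cdot)\ge\mu/2>0=G(0,0)$.
- We have $\|w\|<\rho$. Otherwise, (1) and $tx\in B$ give $\|F(z)\|\ge a\rho-\|F(tx)\|>\|F(tx)\|$, so that $G(t,w)>G(t,0)$.

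By the second property, the derivative of $G$ along $W$ vanishes at the minimizer. That is, $F(z)\perp \mathrm DF(z)W$. By (2), $F(z)$ is then also orthogonal to $\mathrm DF(z)x$, and therefore
$$\partial_tG(t,w)=2\langle F(z),\mathrm DF(z)x\rangle-\tfrac\mu2=-\tfrac\mu2<0 .$$
Since $t<1$, we can increase $t$ slightly and lower $G$. This contradicts minimality, so $\mu=0$.

**Step 2: Bound the distance.** By Step 1, some $w\in K$ satisfies $F(x+w)=0$. For $\Theta=\Theta^\star+x$, this says that $\Theta+w\in\mathcal E_0$. By (1),
$$\operatorname{dist}(\Theta,\mathcal E_0)\le\|w\|\le\frac{\|F(x)\|}{a}=\frac{C}{\sqrt h}\,\|p(\Theta)-p^\star\| .$$
Taking the supremum over $\mathcal E_\varepsilon$ gives the second assertion. $\square$

**Proof of Lemma 2.** Regard $U$ and $V$ as matrices with rows $U_i^\top$ and $V_j^\top$, and allow $S$ to be empty. Consider any representation with
$$\eta:=\min\{\lambda_{\min}(U^\top U),\lambda_{\min}(V^\top V)\}>0.$$
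Such representations form an open set containing $\Theta^\star$. The admissible perturbations are the pairs $(X,Y)$ in which the columns of $Y$ indexed by $S$ vanish, and
$$\bigl(\mathrm Dp(U,V)(X,Y)\bigr)_{ij}=g'(U_i^\top V_j)\,(XV^\top+UY^\top)_{ij}. \tag{3}$$

Let $Z$ be the space of pairs $(-UM^\top,VM)$, where $M$ is an $r\times r$ matrix whose columns indexed by $S$ vanish. These pairs are admissible, and by (3) they lie in the kernel. Since $V$ has full column rank, $\dim Z=r(r-|S|)$.

Given an admissible $(X,Y)$, take $M:=(V^\top V)^{-1}V^\top Y$, whose columns indexed by $S$ vanish. Subtracting the corresponding element of $Z$ leaves a pair $(X',Y')$ with $V^\top Y'=0$. Hence $\langle X'V^\top,UY'^\top\rangle=\operatorname{tr}(X'^\top UY'^\top V)=0$, and
$$
\begin{aligned}
\|XV^\top+UY^\top\|^2&=\|X'V^\top\|^2+\|UY'^\top\|^2\\
&\ge\eta\bigl(\|X'\|^2+\|Y'\|^2\bigr)\ \ge\ \eta\,\operatorname{dist}\bigl((X,Y),Z\bigr)^2 .
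\end{aligned}
\tag{4}
$$

Since $g'>0$, (3) and (4) show that the kernel is exactly $Z$. Its dimension does not depend on $(U,V)$, so the rank is constant near $\Theta^\star$. At $\Theta^\star$ we have $\eta=h$, and $\operatorname{dist}((X,Y),Z)=\|(X,Y)\|$ whenever $(X,Y)\perp Z$. Combining (3) and (4) gives Assumption 1 with the stated $c$. $\square$
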